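# GAP FUNCTIONS FOR NONSMOOTH EQUILIBRIUM PROBLEMS CAN BE EXPONENTIALLY HARD TO MINIMIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many gap function evaluations are needed to solve an equilibrium problem with a Lipschitz, directionally differentiable bifunction. A method may use all auxiliary bifunctions of bounded condition number, all regularization parameters, and exact line searches in the feasible set. We construct strongly convex, strongly D-monotone problems in $\mathbb R^n$ whose standard gap functions have no spurious stationary points, and which can be solved from fewer than $n^2$ values of the bifunction. Nevertheless, every randomized method that sees only the gap functions and the minimizers defining them needs order $2^{n/4}$ queries to reach a relative accuracy $2^{-O(n^2)}$. In the final section we show that a number of queries polynomial in $n$ and in the logarithm of the inverse accuracy suffices if the D-monotone bifunction is $\mathcal C^1$ or the solution is unique.

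2020 *Mathematics Subject Classification*: 90C33, 90C60, 49J52.
*Key words and phrases*: Equilibrium problems, Gap functions, D-monotonicity, Oracle complexity.

## 1. Introduction

Let $C\subset\mathbb R^n$ be a compact convex set of diameter $\Delta$, and consider

$$(EP)\qquad \text{find }\ \bar x\in C\ \text{ s.t. }\ f(\bar x,y)\ge0,\qquad\forall y\in C.$$

As in Castellani and Pappalardo [8], $f$ belongs to the class $\mathcal A$ of bifunctions on $\mathbb R^n\times\mathbb R^n$ such that, for $x,y\in C$, $f(\cdot,y)$ is directionally differentiable, $f(x,\cdot)$ is convex and $f(x,x)=0$. We write $D_xf$ and $D_yf$ for the one-sided partial directional derivatives, and $|\cdot|$ for the Euclidean norm. We call $f$ *$L$-Lipschitz* if it has Lipschitz constant $L$ in each variable on $C\times C$.

Given an auxiliary bifunction $h$, put

$$\varphi_h(x)=-\min_{y\in C}\,[f(x,y)+h(x,y)],$$

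and let $y_h(x)$ be a minimizer. We write $\varphi_\alpha,y_\alpha$ when $h(x,y)=\alpha|y-x|^2$, and $\varphi=\varphi_0$.

The gap function approach solves *(EP)* by minimizing such functions; see [2, 5, 6, 9, 14, 16]. It was extended to the class $\mathcal A$ in [8] under two assumptions. The first is *D-monotonicity*,

$$D_xf(x,y;y-x)\ge D_yf(x,y;x-y),\qquad\forall x,y\in C,\tag{1}$$

or its strict version. The second, which implies (1), is

$$f(x,y)+D_xf(x,y;y-x)\ge0,\qquad\forall x,y\in C.\tag{2}$$

Their purpose is to provide descent directions. We ask whether they also make the optimization reformulation tractable.

**Definition 1.1.** Let $\kappa\ge1$. A bifunction $h$ is *$\kappa$-admissible* if, for all $x,y\in C$, the function $h(x,\cdot)$ is convex and differentiable, $h(x,x)=0$, $\nabla_yh(x,x)=0$ and

$$|\nabla_yh(x,y)|\,|y-x|\le\kappa\langle\nabla_yh(x,y),y-x\rangle.\tag{3}$$

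Inequality (3) holds with $\kappa=1$ for $\alpha|y-x|^2$, for every $\alpha\ge0$. It also holds for variable metrics and Bregman distances whose Hessians in $y$ have eigenvalues in an interval $[\lambda,\kappa\lambda]$ with $\lambda>0$.

**Definition 1.2.** A *$\kappa$-gap method* is a measurable, possibly randomized algorithm that learns about $f$ only through queries of the following kind. It chooses a segment $S\subset C$, possibly a point. It receives the germs along $S$, relative to $C$, of $\varphi_h$ and $y_h$ for all $\kappa$-admissible $h$. After its last query it outputs a point of $C$.

One query therefore gives all values and derivatives of these functions on $S$, and the result of any exact line search on $S$. In particular, the methods of [8] with admissible $h$ are gap methods.

**Theorem 1.1.** *There is an absolute constant $c$ with the following property. For all integers $m\ge1$, $d\ge2$ and all $\kappa\ge1$ there are a compact convex set $C\subset\mathbb R^n$, $n=2md$, numbers $L,\varepsilon,\eta>0$ with*

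$$\log(L\Delta/\varepsilon)\le c\,(m+m^2/d+\log\kappa),\tag{4}$$

*and a family $\mathcal F\subset\mathcal A$ of $L$-Lipschitz bifunctions such that:*

*(i) every $f\in\mathcal F$ is strongly convex in $y$, satisfies (2), and is strongly D-monotone:*

$$D_xf(x,y;y-x)\ge D_yf(x,y;x-y)+2\eta|y-x|^2,\qquad\forall x,y\in C;$$

*(ii) for $f\in\mathcal F$, $\alpha\ge0$ and every $x\in C$ that does not solve (EP), $y_\alpha(x)-x$ is a descent direction for $\varphi_\alpha$;*

*(iii) one algorithm finds an exact solution for every $f\in\mathcal F$ from fewer than $n^2$ values of $f$;*

*(iv) for every $\kappa$-gap method making at most $2^m-2$ queries, there is $f\in\mathcal F$ on which its output $x$ has $\varphi(x)\ge\varepsilon$ with probability at least $1-2^{-m}$.*

Fix $\kappa$. With $d=2$, order $2^{n/4}$ queries are necessary although $\log(L\Delta/\varepsilon)=O(n^2)$. With $d=m$, a ratio $L\Delta/\varepsilon\le E$ can require $E^{\Omega(1)}$ queries in dimension $O(\log^2E)$.

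Thus passing to gap functions can turn a polynomially solvable problem into an exponentially hard one, even when the descent assumptions hold in their strong form. Section 4 shows that this cannot happen for $\mathcal C^1$ D-monotone bifunctions. We do not impose the limit interchange condition (9) of [8], since (ii) is proved directly.

Related lower bounds concern other settings: general fixed point problems [12], games with best-response oracles [11], general Lipschitz functions without spurious stationary points [13], and the particular method of fictitious play [1]. We know of no earlier lower bound for all gap methods under (1) or (2). Our binary counter is inspired by exponential examples for pivoting rules [15]. The successive disclosure of random vectors is a standard device; see [7].

## 2. Strongly Convex and Strongly D-Monotone Equilibrium Problems

In this section we construct $\mathcal F$ and prove (4) and (i)–(iii). Put

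$$\delta=\tfrac1{24}2^{-4m/(d-1)},\qquad M=\frac{64}{\delta^2},\qquad K=\sum_{k=1}^mM^k,\qquad\theta=\frac\delta{12},\qquad\gamma_0=\delta\theta^m,$$

$$\rho=\frac{16K}{\gamma_0^3},\qquad\beta=\frac K{6\kappa\rho},\qquad R=\frac{4\rho^4}\beta,\qquad\eta=\frac\beta{4mR^2},\qquad\varepsilon=K.$$

Let $B$ be the unit ball of $\mathbb R^d$. For block vectors $q=(q_1,\dots,q_m)$ and $r$ in $(\mathbb R^d)^m$ define

$$\langle q,r\rangle_M=\sum_kM^k\langle q_k,r_k\rangle,\qquad\|r\|=\frac1\rho\sum_k(M/\theta)^k|r_k|.$$

We write $|\cdot|_M$ for the norm of this inner product, and note that $|r|\le\rho\|r\|$. The feasible set is

$$C=RB^m\times Q,\qquad Q=\{q:\|q\|\le1\}.$$

Consider the binary tree whose nodes are the words $u$ over $\{0,1\}$ of length less than $m$. The *level* of $u$ is $k(u)=m-\operatorname{length}(u)$, so the root has level $m$ and the leaves have level $1$. The family $\mathcal F$ is indexed by vectors $\sigma_u\in\frac14B$, one for each node.

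Write $[s]=\min\{1,\max\{0,s\}\}$ and $\xi_u(q)=|q_{k(u)}-\sigma_u|/\delta$. Define weights by

$$\pi_\emptyset=1,\qquad\pi_{u0}=\min\{2\pi_u,[\xi_u-2]\},\qquad\pi_{u1}=\min\{2\pi_u,[2-\xi_u]\}.\tag{5}$$

At each $q$, at most one node of each level has positive weight. Set

$$T_k(q)=[2-|q_k|]\sum_{k(u)=k}[2\pi_u(q)-1]\,\sigma_u,\qquad G(q)=q-T(q),\tag{6}$$

$$\gamma(q)=\max_k\theta^k|G_k(q)|,\qquad b_k(q)=\big(\theta^k|G_k(q)|-\tfrac12\gamma(q)\big)_+\,\theta^kG_k(q).\tag{7}$$

The map $T$ assigns a target to each block. When a block reaches its target, the lower blocks receive new targets. The field $b$ retains only the blocks of $G$ with large weighted size, and it need not be monotone.

**Theorem 2.1.** *These maps have the following properties.*

*(a) $|T_k|\le\frac14$ and $|T(q)-T(q')|_M\le\frac12|q-q'|_M$. Moreover, $T$ does not change when a block $q_l$ varies in $\{|q_l|\ge2\}$.*

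*(b) On $B^m$ the field $b$ is $K$-Lipschitz and $|b|\le\frac12$.*

*(c) $|\langle G(q),r\rangle_M|\le\rho\gamma(q)\|r\|\le\rho^2\|r\|$ for all $q\in Q$ and all $r$.*

*Proof.* Let $e_l=|q_l-q'_l|$. By induction from the root, a weight of level $k$ changes between $q$ and $q'$ by at most $\delta^{-1}\sum_{i\ge1}2^{i-1}e_{k+i}$. At most two terms of the sum in (6) change, so

$$|T_k(q)-T_k(q')|\le\tfrac14e_k+\delta^{-1}\sum_{i\ge1}2^{i-1}e_{k+i}.$$

By Minkowski's inequality, the Lipschitz constant of $T$ for $|\cdot|_M$ is at most $\frac14+\frac1{2\delta}\sum_{i\ge1}(2/\sqrt M)^i\le\frac12$. If $|q_l|\ge2$, then $T_l=0$ and $\xi_u>3$ for all nodes of level $l$. This proves (a).

On $B^m$ the vector $\hat G=(\theta^kG_k)_k$ has norm at most $\frac14$. By (a), its Lipschitz constant is at most $\frac32\theta M^{m/2}\le K$. The factors $(\cdot)_+$ in (7) are at most $\frac14$ and are $\frac32$-Lipschitz functions of $\hat G$. This gives (b).

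The first inequality in (c) follows from the definitions. The second holds because $\gamma(q)\le\theta(\rho+\frac14)\le\rho$ on $Q$. ∎

Write $x=(p,q)$ and $y-x=(v,w)$. Define

$$\Phi_1=\langle G(q),r\rangle_M+\beta|v|+\rho^2(\|r\|-\nu)_+,\qquad\Phi_2=\beta\langle b(p/R),v\rangle,$$

$$\Phi(x;v,r,\nu)=\max\{\Phi_1,\Phi_2\}+K(\nu+\|r\|),$$

and finally

$$f_0(x,y)=\min_{0\le\nu\le1}\Phi(x;v,w+\nu q,\nu),\qquad f(x,y)=f_0(x,y)+\eta(|y|^2-|x|^2).\tag{8}$$

The term $\Phi_2$ limits what can be gained by changing $r$. The cost $K\|r\|$ then confines a minimizer to the most efficient blocks. The term $K\nu$ compensates for the lack of monotonicity of $b$.

Since $|x|\le2\sqrt mR$ on $C$, the function $\eta|\cdot|^2$ is $\beta$-Lipschitz on $C$ and at most $K$ there.

**Theorem 2.2.** *The bifunctions (8) belong to $\mathcal A$ and satisfy (4), (i) and (ii).*

*Proof.* The function $\Phi$ is jointly convex in $(v,r,\nu)$. Hence $f_0(x,\cdot)$ is convex and $f(x,\cdot)$ is strongly convex. If $v=0$ then $\Phi\ge0$, with equality at $r=0$, $\nu=0$. Thus $f(x,x)=0$.

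The bifunction $f$ is locally Lipschitz and semialgebraic. Its difference quotients are therefore bounded semialgebraic functions of the step near $0$, and have one-sided limits. So $f\in\mathcal A$.

The constants above and their reciprocals are at most $(\kappa\delta^{-m})^{O(1)}$. By Theorem 2.1 the same holds for $\Delta$ and for a common Lipschitz constant $L$. This gives (4).

We next prove that

$$f_0(x+s(y-x),y)\ge(1-s)f_0(x,y),\qquad x,y\in C,\quad0\le s<1.\tag{9}$$

Equivalently, we must show $f_0(x(\tau),y)\le(1+\tau)f_0(x,y)$ whenever $\tau\ge0$ and the points $x$, $y$ and $x(\tau)=x-\tau(v,w)$ lie in $C$.

Let $\nu_0$ attain the minimum in (8), and put

$$\nu(\tau)=\frac{\nu_0}{1+\tau\nu_0},\qquad r(\tau)=\frac{w+\nu_0q}{1+\tau\nu_0},\qquad E(\tau)=\Phi(x(\tau);v,r(\tau),\nu(\tau)).$$

Then $r(\tau)=w+\nu(\tau)q(\tau)$, $(1+\tau)\nu(\tau)\le1$ and $y-x(\tau)=(1+\tau)(v,w)$. Since $\Phi$ is positively homogeneous in $(v,r,\nu)$, we have $f_0(x(\tau),y)\le(1+\tau)E(\tau)$. It suffices to show that the Lipschitz function $E$ is nonincreasing.

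Along this path,

$$\dot\nu=-\nu^2,\qquad\dot r=-\nu r,\qquad\dot q=\nu q-r.$$

Thus $\|r\|$ and $(\|r\|-\nu)_+$ are nonincreasing. By Theorem 2.1(a), only blocks with $|q_l|\le2$ contribute to $\dot T$. Hence $|\dot T|_M\le\frac12(|r|_M+2\nu\sqrt K)$ almost everywhere. Also $|T|_M\le\frac14\sqrt K$. Consequently

$$\frac d{d\tau}\langle G,r\rangle_M=-|r|_M^2+\langle\nu T-\dot T,r\rangle_M\le-\tfrac12|r|_M^2+\tfrac54\sqrt K\,\nu|r|_M\le K\nu^2,$$

and $\Phi_1+K\nu$ has nonpositive derivative.

Theorem 2.1 gives $\Phi_1\ge\beta|v|-\rho^2\nu$ and $\Phi_2\le\frac12\beta|v|$. At times when $\Phi_2\ge\Phi_1$ we therefore have $|v|\le2\rho^2\nu/\beta$, and

$$\frac d{d\tau}(\Phi_2+K\nu)\le\frac{\beta K|v|^2}R-K\nu^2\le0.$$

Almost everywhere, the derivative of a maximum equals that of an active term. Thus $\dot E\le0$, which proves (9).

Differentiating (9) at $s=0$ gives (2) for $f_0$. The quadratic term in (8) adds $\eta|y-x|^2$ to the left side of (2), so $f$ satisfies (2).

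By convexity, $(1-s)f_0(x,y)\ge f_0(x,y-s(y-x))$. Combining this with (9) and expanding the quadratic term yields

$$f(x+s(y-x),y)\ge f(x,y-s(y-x))+2\eta s(1-s)|y-x|^2.\tag{10}$$

Subtracting $f(x,y)$, dividing by $s$ and letting $s\downarrow0$ completes the proof of (i).

Inequality (10) also holds for $f_\alpha=f+\alpha|y-x|^2$. The minimizer $y_\alpha$ is unique, hence continuous. Put $y=y_\alpha(x)$, $x_s=x+s(y-x)$ and $y_s=y_\alpha(x_s)$. Then $x_s=x+s(y_s-x)+o(s)$, so (10) gives

$$\varphi_\alpha(x_s)=-f_\alpha(x+s(y_s-x),y_s)+o(s)\le\varphi_\alpha(x)-2\eta s|y-x|^2+o(s).$$

If $x$ is not a solution, then $y\ne x$ and the upper Dini derivative of $\varphi_\alpha$ along $y-x$ is negative. This is (ii). ∎

**Theorem 2.3.** *An exact solution of (EP) can be computed from $m^2d$ values of the bifunction (8).*

*Proof.* Suppose $|q_k|\le\frac14$ for all $k$, so that $\|q\|\le\frac14$. Take $x=(0,q)$ and $y=(v,z)\in C$ with $|v|=R$ and $\|z\|=1$.

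In (8) we have $r=z-(1-\nu)q$. Also $\Phi_1\ge\beta R-\rho^2>\Phi_2$ and $\|r\|-\nu\ge\frac34(1-\nu)$. The value of $\Phi$ at $\nu$ thus exceeds its value at $1$ by at least

$$(1-\nu)\big(-\tfrac14\rho^2+\tfrac34\rho^2-\tfrac54K\big)\ge0.$$

Hence $f_0(x,y)=\langle G(q),z\rangle_M+\beta R+2K$. Taking for $z$ the normalized coordinate vectors, we recover $T(q)$ from $md$ values of $f$.

For such $q$, the block $T_k(q)$ depends only on the blocks above $k$. Therefore $m$ iterations of $q\mapsto T(q)$, starting from $0$, give a point $\bar q$ with $G(\bar q)=0$. At $\bar x=(0,\bar q)$,

$$f_0(\bar x,y)\ge\beta|v|+K\|w\|\ge\beta|y-\bar x|,\qquad\forall y\in C.$$

Since $\eta|\cdot|^2$ is $\beta$-Lipschitz on $C$, the point $\bar x$ solves *(EP)*. ∎

## 3. Equilibrium Problems That Resist Every Gap Method

We now show that, with high probability, the queries disclose the vectors $\sigma_u$ no faster than one at a time. Rank the $N=2^m-1$ nodes from $1$ to $N$ in symmetric order: first the subtree of $u0$, then $u$, then the subtree of $u1$.

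**Definition 3.1.** Let $1\le t\le N$. A vector $q$ is *$t$-blind* if $\xi_u(q)>3$ for every node of rank at least $t$. A point $(p,q)\in C$ is *$t$-blind* if both $p/R$ and $q$ are.

Define $\pi^t,G^t,\gamma^t,b^t$ by (5)–(7) with two changes for the nodes of rank greater than $t$: replace $\xi_u$ by $3$, and omit their terms from (6). Call a level $k$ *hidden at $q$* if $|q_k|<2$ and some node of level $k$ and rank greater than $t$ has $\pi_u^t(q)>\frac12$. All these objects depend only on the vectors $\sigma_u$ of rank at most $t$.

**Theorem 3.1.** *Let $q$ be $t$-blind. Then:*

*(a) $\gamma(q)\ge\gamma_0$;*

*(b) $\theta^k|G_k(q)|\le\frac14\gamma(q)$ at every hidden level $k$;*

*(c) $G_k(q)=G^t_k(q)$ at every other level, and $b(q)=b^t(q)$.*

*Proof.* Blindness gives $\pi^t=\pi$, and hence the first assertion in (c).

We use the following observation. Suppose that $\pi_u=1$ and that the leaf $u1\cdots1$ has rank at least $t$. Then

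$$|G_j(q)|\ge\delta\quad\text{for some }j\le k(u).\tag{11}$$

Indeed, let $u'$ be the first of $u,u1,u11,\dots$ with $\xi_{u'}>1$. It exists by blindness, and (5) gives $\pi_{u'}=1$. Put $j=k(u')$. If $|q_j|\le1$, then $|G_j|=|q_j-\sigma_{u'}|>\delta$. Otherwise $|G_j|\ge\frac34$.

Applying (11) to the root proves (a).

Let $k$ be hidden, as witnessed by a node $u$. The predecessor $u^-$ of $u$ has rank at least $t$. If $u$ were a leaf, it would belong to the subtree of $u^-1$. Blindness gives $\pi_{u^-1}=0$, so we would have $\pi_u=0$. Thus $u$ is not a leaf, and $u^-=u01\cdots1$.

Since $\pi_u>\frac12$ and $\xi_u>3$, we have $\pi_{u0}=1$. Applying (11) to $u0$ gives $j<k$ with $|G_j|\ge\delta$. As $|q_k|<2$,

$$\theta^k\max\{|G_k|,|G^t_k|\}\le3\theta^k\le\tfrac14\delta\theta^j\le\tfrac14\gamma(q).$$

This proves (b). It also shows that $\gamma^t=\gamma$ and that $b_k=b_k^t=0$ at hidden levels, which completes (c). ∎

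**Theorem 3.2.** *Let $x\in C$ be $t$-blind. Then $\varphi(x)\ge\varepsilon$. Moreover, for every $\kappa$-admissible $h$, the values $\varphi_h(x)$ and $y_h(x)$ are given by a formula that involves only the vectors $\sigma_u$ of rank at most $t$.*

*Proof.* Let $j$ attain the maximum in $\gamma(q)$, and let $i$ attain it in $\gamma(p/R)$.

Choose $r$ supported on block $j$, opposite to $G_j(q)$, with $\|r\|=1$. Choose $v$ supported on block $i$, opposite to $G_i(p/R)$, with $|v|=\rho\gamma_0/(2\beta)\le R/2$. Then $(p_i+v_i)/R$ is obtained by moving $p_i/R$ a distance at most $\frac12$ in the direction of a point of $\frac14B$. Hence $y=(p+v,r)\in C$. With $\nu=1$, Theorem 3.1(a) gives

$$\Phi_1\le-\tfrac12\rho\gamma_0\le-4K,\qquad\Phi_2\le-\tfrac14\rho\gamma_0^3=-4K.$$

Thus $f(x,y)\le-4K+2K+K=-\varepsilon$.

Now fix $h$ and put $\psi(y)=\eta(|y|^2-|x|^2)+h(x,y)$. The problem defining $\varphi_h(x)$ is

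$$\min\big\{\Phi(x;v,r,\nu)+\psi(y):\ 0\le\nu\le1,\ \ y=(p+v,(1-\nu)q+r)\in C\big\}.\tag{12}$$

Let $(v,r,\nu)$ be optimal, with corresponding point $y$. The optimality condition for $y$, tested at $x$, gives

$$\langle\nabla_yh(x,y),y-x\rangle\le-f(x,y)\le2\beta|y-x|.$$

The last inequality uses $\Phi\ge\Phi_2\ge-\frac12\beta|v|$ and the Lipschitz bound for $\eta|\cdot|^2$. Admissibility now yields $|\nabla_yh(x,y)|\le2\kappa\beta$, so

$$|\nabla\psi(y)|\le3\kappa\beta=\frac K{2\rho}.$$

It follows that replacing $r$ by $r+se$, with $s\downarrow0$, increases $\psi$ by at most $\frac12Ks\|e\|+o(s)$.

We first claim that $\|r\|\le\nu$. Otherwise replace $r$ by $(1-s)r$. This is feasible because $(1-\nu)q\in Q$. By Theorem 2.1(c), $\Phi_1$ does not increase for small $s$. The objective therefore decreases by at least $\frac12Ks\|r\|-o(s)$, a contradiction.

We next claim that $r_k=0$ at every level $k$ hidden at $q$. Otherwise let $r'\ne0$ be the part of $r$ in such a block. By Theorem 3.1(b), $k\ne j$. Let $e$ be supported on block $j$, opposite to $G_j(q)$, with $\|e\|=\frac14\|r'\|$. Replace $r$ by $r+s(e-r')$.

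The norm $\|r\|$ decreases by at least $\frac34s\|r'\|$. It remains at most $\nu$, so the new point is feasible and the penalty in $\Phi_1$ stays zero. Theorem 3.1(b) gives

$$\langle G(q),e-r'\rangle_M\le-\tfrac14\rho\gamma(q)\|r'\|+\tfrac14\rho\gamma(q)\|r'\|=0.$$

Thus $\Phi_1$ does not increase, and $\Phi_2$ is unchanged. The objective changes by at most

$$\big(-\tfrac34+\tfrac58\big)Ks\|r'\|+o(s)<0,$$

which is again a contradiction.

We may therefore add to (12) the constraints $r_k=0$ at the hidden levels. By Theorem 3.1(c), we may then replace $G,b$ by $G^t,b^t$. Call the resulting problem $(P_t)$. It involves only vectors of rank at most $t$, and it has the same value and optimal $y$ as (12). ∎

Problem $(P_t)$ makes sense at every $x\in C$, blind or not. Its feasible set is nonempty and compact, and its optimal $y$ is unique by strict convexity of $\psi$.

*Proof of Theorem 1.1.* Only (iv) remains. Draw the $\sigma_u$ independently and uniformly from $\frac14B$.

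Let $V_d$ be the volume of $B$. The points of $\frac14B$ within distance $3\delta$ of a given line have volume at most $\frac12V_{d-1}(3\delta)^{d-1}$. Since $B$ contains a double cone, $V_d\ge2V_{d-1}/d$. The probability that $\sigma_u$ is within $3\delta$ of a given segment is therefore at most

$$d(12\delta)^{d-1}\le(24\delta)^{d-1}=2^{-4m}.\tag{13}$$

Fix the random seed of the method. We may assume that it makes $N-1$ queries $S_1,\dots,S_{N-1}$, and we regard its output as $S_N$. Consider a simulated run in which query $t$ is answered using $(P_t)$ in place of (12). In this run, $S_t$ depends only on vectors of rank less than $t$.

Apply (13) to the block projections of $S_t$, for both $p/R$ and $q$. A union bound shows that, except with probability at most $2N^22^{-4m}\le2^{-m}$, every point of every $S_t$ is $t$-blind.

Blindness is an open condition. On this event, Theorem 3.2 shows that the simulated germs are the true germs. By induction the simulated and true runs coincide, and the output has gap at least $\varepsilon$. Averaging over the seed and then fixing a suitable choice of the $\sigma_u$ proves (iv). ∎

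## 4. Equilibrium Problems with Efficient Gap Methods

We finish by identifying what the lower bound depends on. Throughout this section $f\in\mathcal A$ is $L$-Lipschitz and $0<\varepsilon\le L\Delta$.

**Theorem 4.1.** *Suppose that $f$ is D-monotone. Then*

$$f(x+s(y-x),y)\ge f(x,y-s(y-x)),\qquad x,y\in C,\quad0\le s<1.\tag{14}$$

*Moreover, for each $x\in C$ there is a solution $\bar x$ of (EP) with*

$$D_yf(x,x;\bar x-x)\le0.\tag{15}$$

*Proof.* Put $g(a,a')=f(x+a(y-x),x+a'(y-x))$. For $0\le a<a'<1$, condition (1) says $\partial_1^+g+\partial_2^-g\ge0$.

For small $e,e'>0$, convexity gives

$$\frac{g(a+e,a'+e)-g(a+e,a')}e\ge\frac{g(a+e,a')-g(a+e,a'-e')}{e'}.$$

Let $e\downarrow0$ and then $e'\downarrow0$. We find that the lower right Dini derivative of $a\mapsto g(a,a+1-s)$ is at least $\partial_1^+g+\partial_2^-g\ge0$. This continuous function is therefore nondecreasing on $[0,s]$, which gives (14).

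Let $H=\{z\in C:D_yf(x,x;z-x)\le0\}$, a compact set containing $x$. Suppose that $H$ contains no solution. Then there are $a,\zeta>0$ such that $\varphi(z)\ge a$ for all $z\in C$ with $\operatorname{dist}(z,H)\le\zeta$. Choose $\lambda_0\in(0,1)$ with $L(1-\lambda_0)\Delta<a$, and set

$$\lambda(z)=\lambda_0\big(1-\operatorname{dist}(z,H)/\zeta\big)_+.$$

Kakutani's theorem gives $z\in C$ and a minimizer $y$ of $f(z,\cdot)$ on $C$ such that $z=x+\lambda(z)(y-x)$. We have $\lambda(z)>0$, since otherwise $z=x\in H$ and $\lambda(z)=\lambda_0$. Hence $f(z,y)\le-a$.

By (14) and convexity, $D_yf(x,x;y-x)<0$, so $z\in H$. But then $\lambda(z)=\lambda_0$, and $a\le L|y-z|\le L(1-\lambda_0)\Delta<a$, a contradiction. ∎

Localization results of this type are known for relaxed one-sided Lipschitz inclusions [4]. In general the solution in (15) depends on $x$. When it can be chosen independently of $x$, the ellipsoid method applies. We use the device of [3] that strengthens a cut by taking a short preliminary step.

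**Theorem 4.2.** *Suppose that $f$ is D-monotone, and that either $f$ is $\mathcal C^1$ or (EP) has a unique solution. Then a deterministic $1$-gap method finds $x$ with $\varphi(x)<\varepsilon$ in $O(n^2\log(4L\Delta/\varepsilon))$ queries.*

*Proof.* We first show that one solution $\bar x$ satisfies (15) for all $x$. This is immediate under uniqueness. If $f$ is $\mathcal C^1$, take $y=\bar x$ in (14), divide by $1-s$ and let $s\uparrow1$. Since $f$ vanishes on the diagonal,

$$\langle\nabla_yf(x,x),\bar x-x\rangle\le\langle\nabla_yf(\bar x,\bar x),\bar x-x\rangle\le0.$$

A query at $x'$ gives the vectors $a_\alpha=2\alpha(x'-y_\alpha(x'))$. By optimality,

$$f(x',y)-f(x',y_\alpha(x'))\ge\langle a_\alpha,y-y_\alpha(x')\rangle,\qquad\forall y\in C.$$

Taking $y=x'$ shows $|a_\alpha|\le L$. Any cluster point $a$ as $\alpha\to\infty$ therefore satisfies

$$|a|\le L,\qquad f(x',y)\ge\langle a,y-x'\rangle\quad\forall y\in C.$$

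By (15), $\langle a,\bar x-x'\rangle\le0$.

Put $r=\varepsilon^2/(8L^2\Delta)$. Start the ellipsoid method from a ball of radius $2\Delta$ centred in $C$. We keep the ball of radius $r$ about $\bar x$ inside the ellipsoid. Let $z$ be the current centre and $x$ its projection on $C$.

If $|z-x|\ge r$, the central cut with normal $z-x$ retains that ball. Otherwise query $x$, and stop if $\varphi(x)<\varepsilon$. If we do not stop, put $y=y_0(x)$, $s=\varepsilon/(2L\Delta)$ and $x'=x+s(y-x)$. A second query gives $a$ as above, and

$$\langle a,y-x'\rangle\le f(x',y)\le-\varepsilon/2.$$

Hence $\langle a,x'-x\rangle\le-2Lr$ and $\langle a,\bar x-z\rangle\le-Lr$. The central cut with normal $a$ also retains the ball.

Each central cut multiplies the volume of the enclosing ellipsoid by at most $e^{-1/(2n+2)}$; see [10]. There can thus be at most $2n(n+1)\log(2\Delta/r)$ cuts. ∎

For comparison, a smoothing argument of a standard kind bounds the cost of all problems satisfying (2).

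**Theorem 4.3.** *Suppose that (2) holds. Put $\alpha=\varepsilon/(4\Delta^2)$ and $s=\varepsilon^2/(18L^2\Delta^2)$. For any $x^0\in C$, the iterates $x^{k+1}=x^k+s(y_\alpha(x^k)-x^k)$ satisfy $\varphi(x^k)<\varepsilon$ for $k\ge s^{-1}\log(4L\Delta/\varepsilon)$.*

*Proof.* By (2), the continuous function $\tau\mapsto f(x+\tau(y-x),y)/(1-\tau)$ has nonnegative right derivative. Hence (9) holds for $f$.

Write $f_\alpha=f+\alpha|y-x|^2$, $y^k=y_\alpha(x^k)$ and $e=|y^{k+1}-y^k|$. The bifunction $f_\alpha$ is $\frac32L$-Lipschitz in $x$. Using (9) and then strong convexity,

$$\begin{aligned}
\varphi_\alpha(x^{k+1})&\le-f_\alpha(x^k+s(y^{k+1}-x^k),y^{k+1})+\tfrac32Lse\\
&\le-(1-s)f_\alpha(x^k,y^{k+1})+s\alpha\Delta^2+\tfrac32Lse\\
&\le(1-s)\varphi_\alpha(x^k)+\tfrac14s\varepsilon+\tfrac32Lse-\tfrac12\alpha e^2\\
&\le(1-s)\varphi_\alpha(x^k)+\tfrac12s\varepsilon.
\end{aligned}$$

The conclusion follows from $\varphi_\alpha(x^0)\le L\Delta$ and $\varphi\le\varphi_\alpha+\varepsilon/4$. ∎

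Fix $\kappa$, and consider problems satisfying (2) with $L\Delta/\varepsilon\le E$, in dimension of order $\log^2E$. Theorems 1.1 and 4.3 show that their worst-case cost for gap methods is $E^{\Theta(1)}$. By Theorem 4.2, the cost is polylogarithmic in $E$ for $\mathcal C^1$ bifunctions or for problems with a unique solution. The family $\mathcal F$ escapes that theorem because, without smoothness, even strong D-monotonicity does not imply uniqueness.

Our lower bound concerns feasible queries and auxiliary bifunctions of bounded condition number. It does not apply to methods that evaluate $f$ directly, as Theorem 2.3 shows. We do not settle whether such methods can solve every nonsmooth D-monotone problem in time polynomial in $n$ and $\log(L\Delta/\varepsilon)$.
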